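# The Cost of Not Borrowing against Future Contributions: Sharp Bounds for a Pension Plan with S-shaped Utility and Trading and Value at Risk Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong and Zheng (2020) solve a defined contribution (DC) pension problem with S-shaped utility, cone trading constraints and a Value-at-Risk (VaR) constraint. Their account may borrow against all future contributions. We find the asymptotic cost of limiting this borrowing, in their Black–Scholes market with deterministic contributions and constrained Sharpe ratio $\kappa>0$. Suppose that the VaR constraint tolerates a positive shortfall probability and that the initial fund alone is more than enough to meet it. For contributions of small size $\delta$, every nonnegative account loses at least $(\Gamma+o(1))\delta/\ln(1/\delta)$ in expected utility, with an explicit and optimal constant $\Gamma>0$. With a credit line worth the contributions due after a date $t_0\in(0,T)$, the loss is $\delta^{T/t_0+o(1)}$. For contributions growing at a rate below $r+\kappa^2/2$, we also find, to leading order as $T\to\infty$, the highest protection level that a nonnegative account can offer.

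**2020 MSC:** 91G10, 93E20, 60G40

**Keywords:** S-shaped utility, value-at-risk constraint, borrowing constraint, inverse first-passage problem, defined contribution pension plan

## 1 Introduction

Portfolio choice in continuous time was studied under loss aversion by Berkelaar et al. (2004) and under a VaR constraint by Basak and Shapiro (2001). Guan and Liang (2016) consider both features for DC plans. Dong and Zheng (2020) combine them with closed convex cone constraints, and obtain the optimal terminal wealth and the exact feasibility threshold. Zhu et al. (2025) extend this analysis to an unobservable drift. Dai et al. (2022) show that the underlying concavification fails under two-sided portfolio bounds.

Following Zhang and Ewald (2010), Dong and Zheng add the present value of the contributions to the initial fund and let the account become negative. The convention remains in use, see Feng and Li (2026). It makes the timing of contributions irrelevant. A member's account, however, normally cannot run a debt secured on future salary.

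For concave utility, He and Pagès (1993) and El Karoui and Jeanblanc-Picqué (1998) handle this restriction by multiplying the pricing kernel by a nonincreasing process. El Karoui et al. (2005) treat the related American guarantee. Recent work on borrowing constraints includes Ferrari and Schütz (2026) and Ha et al. (2026). We know of no earlier estimate of the cost of the restriction under loss aversion or a VaR constraint.

In this paper we prove lower bounds on this cost and construct strategies that match them asymptotically. The market coefficients are constant, the constrained Sharpe ratio $\kappa$ is positive, and contributions are deterministic.

The first result, Theorem 3.3, concerns contributions $\delta c(t)$ with $c$ continuous and positive and $\delta\to0$. We assume that the tolerated shortfall probability is positive and that the initial fund exceeds the feasibility threshold. Without borrowing, the utility loss is asymptotic to $\Gamma\delta/\ln(1/\delta)$. A credit line worth the contributions due after $t_0\in(0,T)$ reduces it to $\delta^{T/t_0+o(1)}$. Thus no credit line short of the full present value recovers the value of Dong and Zheng for small $\delta$. By contrast, the loss is smaller than every power of $\delta$ for power utility, and is zero for small $\delta$ under portfolio insurance.

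The second result, Theorem 4.2, concerns contributions $ce^{gt}$ with $g<r+\kappa^2/2$ and a fixed shortfall probability in $(0,1)$. As $T\to\infty$, the feasibility threshold keeps its form, but the present value of the contributions must be replaced by an explicit effective capital. For a new account and $g<r$, only the fraction $(1-\rho)e^{\rho}$ of the protection level survives, where $\rho=\kappa^2/(\kappa^2+2r-2g)$. For $g=r$ the fraction is asymptotic to $2e/(\kappa^2T)$. Neither expression depends on the confidence level.

Several tools come from earlier work. Our dual bounds use the nonincreasing multipliers mentioned above, and the reflected strategy in Section 4 is of the type found by El Karoui and Jeanblanc-Picqué. The digital strategy is due to Kulldorff (1993), Browne (1999) and Föllmer and Leukert (1999). The construction in Section 3 applies to a time-reversed Brownian motion the solution of the inverse first-passage problem, due to Anulova (1980), Chen et al. (2011) and Ekström and Janson (2016). Our contribution is the matching bounds, with their rates and constants.

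Section 2 sets up the problem. Section 3 treats small contributions and Section 4 long horizons. Section 5 evaluates the formulas and Section 6 concludes. The appendix proves two technical lemmas.

## 2 The investment problem for a DC pension fund with a credit line

Let $W$ be an $n$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$. The interest rate $r\ge0$, the drift vector $\mu$ and the invertible volatility matrix $\sigma$ are constant. Put $\xi=\sigma^{-1}(\mu-r\mathbf 1)$.

The amounts $\pi(t)$ held in the risky assets must lie in a closed convex cone $K$. Let $\hat\nu$ minimize $\|\xi+\sigma^{-1}\nu\|$ over the positive polar cone of $K$. Set $\hat\xi=\xi+\sigma^{-1}\hat\nu$, and assume throughout that $\kappa=\|\hat\xi\|>0$. The first-order conditions show that $\hat\pi=(\sigma^\top)^{-1}\hat\xi/\kappa$ lies in $K$ and satisfies $\hat\pi^\top\hat\nu=0$. Define

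$$Z(t)=\kappa t+\hat\xi^\top W(t)/\kappa,\qquad H(t)=e^{-rt-\kappa Z(t)+\kappa^2t/2},\qquad dQ=e^{rT}H(T)\,dP.$$

Under $Q$, both $W^Q(t)=W(t)+\hat\xi t$ and $Z$ are Brownian motions. So is the reversed process

$$B(s)=Z(T)-Z(T-s),\qquad 0\le s\le T,$$

in its own filtration. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $N$ for a standard normal variable.

Contributions arrive at rate $\delta c(t)$, where $\delta\geq0$ and $c$ is continuous and positive on $[0,T]$. The account satisfies

$$dX=(rX+\pi^\top\sigma\xi+\delta c)\,dt+\pi^\top\sigma\,dW,\qquad X(0)=x_0\ge0 .$$

A strategy is admissible if it is progressively measurable and $K$-valued, $E\int_0^T\|\pi\|^2dt<\infty$, and $X(T)\ge0$. Put $C(t)=\int_t^Tc(u)e^{-ru}du$. The discounted total wealth $\tilde X(t)=e^{-rt}X(t)+\delta C(t)$ starts at $x_\delta=x_0+\delta C(0)$ and satisfies

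$$d\tilde X=e^{-rt}\big(\pi^\top\sigma\,dW^Q-\pi^\top\hat\nu\,dt\big).\tag{2.1}$$

By the Cauchy–Schwarz and Burkholder–Davis–Gundy inequalities, the stochastic integral is a $Q$-martingale. Since $\pi^\top\hat\nu\ge0$, the process $\tilde X$ is a nonnegative $Q$-supermartingale. The choice $\pi=e^{rt}a\hat\pi$ with $a(t)\ge0$ gives $d\tilde X=a\,dZ$.

The utility has a reference point $\theta>0$. It equals $-U_2(\theta-x)$ on $[0,\theta)$ and $U_1(x-\theta)$ on $[\theta,\infty)$, and we denote it by $U$. The functions $U_i$ are continuous, strictly increasing, strictly concave and $C^1$ on $(0,\infty)$, with $U_i(0)=0$ and $U_i'(0+)=\infty$. Moreover $U_1(\infty)=\infty$, $U_1'(\infty)=0$ and $\lim_{x\to\infty}xU_1'(x)/U_1(x)<1$. Let $I_1=(U_1')^{-1}$.

Given $L>0$ and $0<\varepsilon\le1$, Dong and Zheng (2020) compute

$$u(\delta)=\sup\{E[U(X(T))]:\ \pi\text{ admissible},\ P(X(T)\ge L)\ge1-\varepsilon\}.\tag{2.2}$$

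For $0\le d<C(0)$, let $u_d(\delta)$ be the same supremum under the additional constraint

$$e^{-rt}X(t)\ge-\delta d,\qquad 0\le t\le T.\tag{2.3}$$

The case $d=0$ forbids borrowing. Define $t_d\in(0,T]$ by $C(t_d)=d$, so that the credit line is worth the contributions due after $t_d$. Then (2.3) is equivalent to

$$\tilde X(t)\ge\delta F(t),\qquad F(t)=(C(t)-d)^+.\tag{2.4}$$

We next recall the solution of (2.2). For $\lambda\ge0$ and $w>0$ put

$$U_\lambda(x)=U(x)+\lambda1_{\{x\ge L\}},\qquad V_\lambda(w)=\sup_{x\ge0}\{U_\lambda(x)-xw\},\qquad \bar y=\sup_{x>0}\frac{U_\lambda(x)-U(0)}{x}.$$

The number $\bar y$ is finite, positive and Lipschitz in $\lambda$. Propositions 3.1–3.3 of Dong and Zheng (2020) give a nonincreasing maximizer $x^*_\lambda(w)$, unique except at finitely many $w$. We use three consequences of their formulas.

* **(P1)** On $[\bar y,\infty)$ we have $x_\lambda^*=0$ and $V_\lambda=U(0)$. The number $\bar z=x^*_\lambda(\bar y-)$ satisfies $\bar z\ge\min\{L,\theta\}$ and $U_\lambda(\bar z)=U(0)+\bar y\bar z$.
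* **(P2)** There is $w_*>0$, independent of $\lambda$, such that $2w_*<\bar y$ and $x^*_\lambda=\theta+I_1>L$ on $(0,w_*]$. In particular $\bar z$ is bounded.
* **(P3)** For bounded $\lambda$, the elasticity condition gives $x^*_\lambda(w)+V_\lambda(w)-U(0)\le C_1(1+w^{-k})1_{\{w<\bar y\}}$ for some constants $C_1,k$.

Put $q=\Phi^{-1}(1-\varepsilon)$. Until the end of Section 3 we assume

$$x_0>Le^{-rT}\Phi(q-\kappa\sqrt T).\tag{2.5}$$

**Theorem 2.1** (Dong and Zheng (2020), Theorem 4.1). *For each $\delta\geq0$ there is a unique pair $y=y_\delta>0$, $\lambda=\lambda_\delta\ge0$ such that $Y=yH(T)$ and $G=x^*_\lambda(Y)$ satisfy*

$$E[H(T)G]=x_\delta,\qquad P(G\ge L)\ge1-\varepsilon,\qquad \lambda\big(P(G\ge L)-1+\varepsilon\big)=0 .$$

*The variable $G$ is the optimal terminal wealth in (2.2). Consequently*

$$u(\delta)=E[V_\lambda(Y)]+yx_\delta-\lambda(1-\varepsilon).\tag{2.6}$$

Their standing assumption that $c$ is nondecreasing plays no role here, because only $x_\delta$ enters. The next two lemmas are proved in the appendix.

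**Lemma 2.2.** *As $\delta\to0$, $(y_\delta,\lambda_\delta)\to(y_0,\lambda_0)$. Hence $\bar y$ converges to its value $\bar y_0$ at $\lambda_0$.*

**Lemma 2.3.** *Let $\hat G=\Psi(B)\ge0$ have finite moments of all orders, where $\Psi$ is measurable and nondecreasing for the pointwise order on paths. Suppose that $E[H(T)\hat G]\le x_\delta$ and that $E^Q[e^{-rT}\hat G\mid\mathcal F_t]\ge\delta F(t)$ for every $t$. Then some admissible strategy satisfies (2.3) and $X(T)\ge\hat G$.*

## 3 Bounding the utility loss for small contributions

In this section $\ell=\ln(1/\delta)$ and all limits are taken as $\delta\to0$. The symbols $y,\lambda,\bar y,\bar z,Y,G$ refer to Theorem 2.1 at the current $\delta$. We begin with a bound that holds for every strategy.

**Proposition 3.1.** *For each $p>1$ there are $p'>1$ and $C_2$ with the following property. Let $\delta$ be small, let $0<t_1<\dots<t_J<t_{J+1}=T$, and put $w_j=\bar y\exp\big(\kappa\sqrt{2p\ell(T-t_j)}\big)$. Then*

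$$u(\delta)-u_d(\delta)\ge\sum_{j=1}^J\Big\{\delta e^{rt_j}\big(F(t_j)-F(t_{j+1})\big)E\big[(yH(t_j)-w_j)^+\big]-C_2\delta^{p'}P\big(yH(t_j)>w_j\big)\Big\}.\tag{3.1}$$

*Proof.* Let $D_0=1$ and $D_j=\min\{D_{j-1},\,w_j/(yH(t_j))\}$. Take a strategy that satisfies (2.3) and the VaR constraint. The supermartingale property and (2.4) give

$$E^Q[D_j\tilde X(t_{j+1})]\le E^Q[D_j\tilde X(t_j)]\le E^Q[D_{j-1}\tilde X(t_j)]-\delta F(t_j)E^Q[D_{j-1}-D_j].$$

Summing by parts and using $F(T)=0$, we obtain

$$E[YD_JX(T)]\le yx_\delta-\delta\sum_j\big(F(t_j)-F(t_{j+1})\big)\,yE^Q[1-D_j].$$

Here $yE^Q[1-D_j]\ge e^{rt_j}E[(yH(t_j)-w_j)^+]$. The VaR constraint and the definition of $V_\lambda$ give

$$E[U(X(T))]\le E[V_\lambda(YD_J)]+E[YD_JX(T)]-\lambda(1-\varepsilon).$$

In view of (2.6), it remains to bound $E[V_\lambda(YD_J)-V_\lambda(Y)]$.

If $D_J<1$, then for some $j$ we have $yH(t_j)>w_j$ and $YD_J=w_jH(T)/H(t_j)$. Since $V_\lambda\ge U(0)$, independence of increments gives

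$$E[V_\lambda(YD_J)-V_\lambda(Y)]\le\sum_jP\big(yH(t_j)>w_j\big)\,E\Big[V_\lambda\Big(w_j\frac{H(T)}{H(t_j)}\Big)-U(0)\Big].$$

The last integrand vanishes unless $w_jH(T)/H(t_j)<\bar y$. This event has probability $\Phi(-\sqrt{2p\ell}+O(1))=\delta^{p+o(1)}$, uniformly in $t_j$. By (P3) and $w_j\ge\bar y$, every moment of the integrand is bounded uniformly in $t_j$ and small $\delta$. Hölder's inequality therefore bounds its mean by $C_2\delta^{p'}$ for any fixed $p'\in(1,p)$. □

We now construct a good strategy. The payoff $G$ is zero on $\{Y\ge\bar y\}$. On that event the unrestricted manager spends the remaining contributions before they arrive. We add to $G$ a lottery whose value always covers those contributions, and whose prize $\bar z$ makes a difference only when $G=0$.

We use the following result (Ekström and Janson (2016), Theorem 2.3). For every possibly defective distribution on $(0,\infty)$, there is a lower semicontinuous $b:[0,\infty)\to[-\infty,\infty]$ such that the first positive time at which a standard Brownian motion is at or above $b$ has that distribution.

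For small $\delta$ we may thus choose $b$ so that $\tau=\inf\{s\in(0,T]:B(s)\ge b(s)\}$, with $\inf\emptyset=\infty$, satisfies

$$Q(\tau\le s)=\delta e^{rT}F(T-s)/\bar z,\qquad 0\le s\le T.\tag{3.2}$$

Put $A=\{\tau\le T\}$ and $\Pi=Q(A\cap\{Y\ge\bar y/2\})$. Note that $\Pi=O(\delta)$.

**Proposition 3.2.** *For small $\delta$ the problem with constraint (2.3) is feasible, and*

$$u(\delta)-u_d(\delta)\le\bar z\,E[(Y-\bar y)^+1_A]+o(\Pi).$$

*Proof.* For $a\in[0,\bar y/2]$ and $\gamma\in[1/2,2]$ define

$$\hat G=\begin{cases}x_\lambda^*(\min\{\gamma Y,w_*\}),&Y<w_*,\\ G,&w_*\le Y<\bar y-a,\\ \bar z1_A,&Y\ge\bar y-a.\end{cases}$$

This is the maximum of $\bar z1_A$ and a nonincreasing function of $Y$. Hence it is a nondecreasing functional of $B$, and it has all moments by (P3). Under $Q$, the event $\{\tau\le T-t\}$ is independent of $\mathcal F_t$. By (3.2),

$$E^Q[e^{-rT}\hat G\mid\mathcal F_t]\ge e^{-rT}\bar z\,Q(\tau\le T-t)=\delta F(t).$$

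We choose $a$ to restore complementary slackness and then $\gamma$ to restore the budget.

*Choice of $a$.* If $\lambda=0$ or $\bar z<L$, take $a=0$. Otherwise choose $a$ so that

$$P(A^c,\ \bar y-a\le Y<\bar y)=P(A,\ Y\ge\bar y).$$

On $\{Y\ge\bar y/2\}$ the density $dP/dQ$ is bounded, so $P(A,Y\ge\bar y/2)=O(\Pi)$. The density of $Y$ is bounded above and away from zero on $[\bar y/2,\bar y]$. Thus such an $a$ exists and $a=O(\Pi)$. In all cases, and for every $\gamma$,

$$P(\hat G\ge L)\ge1-\varepsilon,\qquad\lambda\big(P(\hat G\ge L)-1+\varepsilon\big)=0.$$

*Choice of $\gamma$.* Put $S=E[Y(\hat G-G)1_{\{Y\ge\bar y-a\}}]$. Then

$$|S|\le O(a)+\bar z\,ye^{-rT}Q(A,Y\ge\bar y)=O(\Pi).$$

The quantity $E[Y(G-\hat G)1_{\{Y<w_*\}}]$ depends only on $(y,\gamma)$, by (P2). It is continuous in these variables, strictly increasing in $\gamma$, and zero at $\gamma=1$. Since $y\to y_0$ and $S\to0$, it equals $S$ for some $\gamma=1+o(1)$. With this choice $E[H(T)\hat G]=x_\delta$, and Lemma 2.3 shows that $\hat G$ is attainable under (2.3).

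*The loss.* By (2.6) and the two choices above,

$$u(\delta)-E[U(\hat G)]=E[\Delta],\qquad \Delta=V_\lambda(Y)-U_\lambda(\hat G)+Y\hat G .$$

We estimate $\Delta$ on four regions.

* On $\{Y<w_*\}$, the slope $U'(\hat G)$ lies between $Y$ and $\gamma Y$. Concavity gives $\Delta\le|\gamma-1|\,Y|G-\hat G|$. The sign of $G-\hat G$ is constant there, so this region contributes at most $|\gamma-1||S|=o(\Pi)$.
* On $\{w_*\le Y<\bar y-a\}$ we have $\Delta=0$.
* On $\{\bar y-a\le Y<\bar y\}$, (P1) gives $\Delta\le V_\lambda(Y)-V_\lambda(\bar y)\le a\,x_\lambda^*(w_*)$. This region contributes $O(a^2)=o(\Pi)$.
* On $\{Y\ge\bar y\}$, (P1) gives $\Delta=\bar z(Y-\bar y)1_A$.

Adding these terms proves the claim. □

The two bounds agree to leading order.

**Theorem 3.3.** *Assume $\kappa>0$, $0<\varepsilon\le1$ and (2.5), and let $c$ be continuous and positive.*

*(i) Without borrowing,*

$$\lim_{\delta\to0}\frac{\ln(1/\delta)}{\delta}\big(u(\delta)-u_0(\delta)\big)=\Gamma:=c(T)\int_0^\infty v\,E\big[(y_0H(T)-\bar y_0e^{\kappa v})^+\big]\,dv\in(0,\infty).$$

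*(ii) For each fixed $0<d<C(0)$,*

$$u(\delta)-u_d(\delta)=\delta^{T/t_d+o(1)}.$$

*Proof.* Since $H(T)$ is a nondegenerate lognormal variable, $0<\Gamma<\infty$.

*Lower bound in (i).* Fix $p>1$ and $v_1>\dots>v_J>v_{J+1}=0$. In (3.1) take $t_j=T-v_j^2/(2p\ell)$, so that $w_j=\bar ye^{\kappa v_j}$. Then

$$e^{rt_j}\big(F(t_j)-F(t_{j+1})\big)\sim c(T)\frac{v_j^2-v_{j+1}^2}{2p\ell},$$

and the error terms are $O(\delta^{p'})=o(\delta/\ell)$. Lemma 2.2 gives

$$\liminf\frac\ell\delta\big(u(\delta)-u_0(\delta)\big)\ge\frac{c(T)}p\sum_j\frac{v_j^2-v_{j+1}^2}{2}E\big[(y_0H(T)-\bar y_0e^{\kappa v_j})^+\big].$$

The supremum of the right side over all partitions is $\Gamma/p$. Let $p\downarrow1$.

*Lower bound in (ii).* Take $J=1$ and a fixed $t_1=t<t_d$, so that $F(t)>0$. The variance of $\ln H(t)$ is $\kappa^2t$. Hence $P(yH(t)>w_1)$ and $E[(yH(t)-w_1)^+]$ are both $\delta^{p(T-t)/t+o(1)}$. Since $p'>1$, the first term in (3.1) dominates, and the loss is at least $\delta^{1+p(T-t)/t+o(1)}$. Let $p\downarrow1$ and $t\uparrow t_d$.

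*Upper bounds.* Define $\chi$ by $\Phi(-\chi)=Q(A)=\delta e^{rT}F(0)/\bar z$. Then $\chi^2\sim2\ell$. For $0<s\le T$ we have $Q(B(s)\ge b(s))\le Q(A)$, so $b(s)\ge\chi\sqrt s$. Lower semicontinuity of $b$ gives $B(\tau)\ge\chi\sqrt\tau$ on $A$.

Now use the strong Markov property of $B$ and the density of $\tau$ given by (3.2). For every nonincreasing $\psi\ge0$,

$$\bar z\,E^Q[\psi(B(T))1_A]\le\delta\int_{T-t_d}^Tc(T-s)e^{rs}E\big[\psi(\chi\sqrt s+\sqrt{T-s}\,N)\big]ds.\tag{3.3}$$

Write $Y=\bar ye^{\kappa(\beta_\delta-B(T))}$. By Lemma 2.2, $\beta_\delta\to\beta_0$. Fix $\beta'>\beta_0+(\ln2)/\kappa$. For small $\delta$ we have $\Pi\le Q(A,B(T)\le\beta')$. Moreover

$$E[(Y-\bar y)^+1_A]=ye^{-rT}E^Q[\psi_\delta(B(T))1_A],\qquad\psi_\delta(x)=(1-e^{\kappa(x-\beta_\delta)})^+.\tag{3.4}$$

In particular the left side of (3.4) is $O(\Pi)$.

Let $d>0$. Applying (3.3) to $\psi=1_{(-\infty,\beta']}$ gives, for small $\delta$,

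$$\Pi\le O(\delta)\,\Phi\Big(\frac{\beta'-\chi\sqrt{T-t_d}}{\sqrt{t_d}}\Big)=\delta^{T/t_d+o(1)}.$$

Proposition 3.2 completes the proof of (ii).

Let $d=0$, so that $t_d=T$. Substitute $s=v^2/\chi^2$ in (3.3), which gives $ds=2v\,dv/\chi^2$. Whenever $\psi\le1_{(-\infty,\beta']}$, the expectation in (3.3) is at most $\Phi((\beta'-v)/\sqrt T)$ for $v>\beta'$. This shows that $\Pi=O(\delta/\ell)$. It also justifies dominated convergence for $\psi=\psi_\delta$, and (3.4) yields

$$\limsup\frac\ell\delta\,\bar zE[(Y-\bar y)^+1_A]\le c(T)\,y_0e^{-rT}\int_0^\infty v\,E^Q[\psi_0(v+B(T))]\,dv .$$

Changing the measure back to $P$ shows that the right side equals $\Gamma$. Proposition 3.2 completes the proof of (i). □

**Remark 3.4.** The large loss comes from the atom of $G$ at zero. Two comparisons make this clear.

First, under portfolio insurance ($\varepsilon=0$), every feasible strategy has $\tilde X(t)\ge Le^{-rT}$. Constraint (2.3) therefore costs nothing once $\delta C(0)\le Le^{-rT}$. Theorem 3.3 shows that this fails for every $\varepsilon>0$.

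Second, take a power utility, $x_0>0$ and no VaR constraint. The optimal payoff is then lognormal, so raising it to at least $\delta e^{rT}C(0)$ costs $O(\delta^k)$ for every $k$. Pay for this floor by scaling the lognormal payoff down. By Lemma 2.3 the result is attainable without borrowing, and the loss is $O(\delta^k)$ for every $k$.

## 4 The highest attainable protection level

We now drop (2.5) and set $\delta=1$ and $d=0$. Let $0<\varepsilon<1$ and $c(t)=ce^{gt}$, where $c>0$. Denote by $L_0(T)$ the supremum of the levels $L$ for which some admissible strategy satisfies

$$X(t)\ge0\ \text{ on }[0,T],\qquad P(X(T)\ge L)\ge1-\varepsilon.$$

With unrestricted borrowing, Theorem 4.1 and Remark 4.2 of Dong and Zheng (2020) show that the corresponding level is

$$L_\infty(T)=\frac{e^{rT}(x_0+C(0))}{\Phi(q-\kappa\sqrt T)}.\tag{4.1}$$

Assume $\eta=r+\kappa^2/2-g>0$. Put $m=\eta/\kappa$ and $\rho=\kappa^2/(2\eta)$, and define

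$$h(v)=\frac1m\int_0^v\big(e^{\kappa x}-e^{(\kappa-2m)x}\big)dx,\qquad v\ge0.$$

This function increases from $0$ to $\infty$, and direct differentiation gives

$$\tfrac12h''-(\kappa-m)h'-(r-g)h=1,\qquad h(0)=h'(0)=0.\tag{4.2}$$

Also $\eta e^{-\kappa v}h(v)\le1$, and this expression tends to $1$ as $v\to\infty$. Define $v_0\ge0$ and the effective capital $\Lambda$ by

$$c\,h(v_0)=x_0,\qquad\Lambda=\frac c\eta\exp\big(\kappa v_0+\rho e^{-2mv_0}\big).\tag{4.3}$$

Let

$$R(t)=v_0+Z(t)-(\kappa-m)t+M(t),$$

where $M$ is the smallest nondecreasing process that starts at zero and keeps $R$ nonnegative. Under $P$, the process $R$ is a reflected Brownian motion with drift $m$. For $v\ge0$ its law is given by (Harrison (1985))

$$P(R(t)>v)=\Phi\Big(\frac{v_0+mt-v}{\sqrt t}\Big)+e^{2mv}\Phi\Big(-\frac{v_0+mt+v}{\sqrt t}\Big).\tag{4.4}$$

The overall minimum of a Brownian motion with drift $m$ is minus an exponential variable of rate $2m$. Hence $E[M(t)]\uparrow\bar m:=e^{-2mv_0}/(2m)$, and $\Lambda=(c/\eta)e^{\kappa(v_0+\bar m)}$.

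**Proposition 4.1.** *Assume $\eta>0$.*

*(i) For every $T$, every admissible nonnegative account satisfies $E[e^{-\kappa R(T)}X(T)]\le ce^{gT}/\eta$.*

*(ii) The process $\hat X(t)=ce^{gt}h(R(t))$ is an admissible nonnegative account, and*

$$\lim_{t\to\infty}\big\{E[\ln\hat X(t)]-(r+\kappa^2/2)t\big\}=\ln\Lambda .$$

*Proof.* (i) The process $D=e^{-\kappa M}$ is continuous, bounded and nonincreasing. Since $X\ge0$, the product rule and (2.1) give

$$E[H(T)D(T)X(T)]\le x_0+E\int_0^TH(t)D(t)\,ce^{gt}dt .$$

The definitions show that $H(t)D(t)=e^{-gt-\kappa(R(t)-v_0)}$.

Put $f(v)=1/\eta-e^{-\kappa v}h(v)\ge0$. Its derivative is bounded. By (4.2), $f'(0)=0$ and $\frac12f''+mf'=-e^{-\kappa v}$. Itô's formula gives $E\int_0^Te^{-\kappa R(t)}dt\le f(v_0)$. Therefore

$$e^{\kappa v_0-gT}E[e^{-\kappa R(T)}X(T)]\le x_0+ce^{\kappa v_0}f(v_0)=ce^{\kappa v_0}/\eta .$$

(ii) The process $M$ increases only when $R=0$, and $h'(0)=0$. Itô's formula and (4.2) give

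$$d\hat X=(r\hat X+ce^{gt})\,dt+ce^{gt}h'(R)\,dZ .$$

Thus $\hat X$ is generated by $\pi=ce^{gt}h'(R)\hat\pi$, which lies in $K$ and is square integrable. Using $E[R(t)]=v_0+mt+E[M(t)]$, we find

$$E[\ln\hat X(t)]-(r+\kappa^2/2)t=\ln\frac c\eta+\kappa\big(v_0+E[M(t)]\big)+E\big[\ln\big(\eta e^{-\kappa R(t)}h(R(t))\big)\big].$$

It remains to show that the last term tends to zero. The function $|\ln(\eta e^{-\kappa v}h(v))|$ is bounded on $[1,\infty)$ and tends to zero at infinity. On $(0,1)$ it is at most a constant plus $2|\ln v|$. By (4.4), $P(R(t)\le v)\le2v/\sqrt{2\pi t}$. Hence $R(t)\to\infty$ in probability and $E[(\ln R(t))^-]\to0$, which suffices. □

**Theorem 4.2.** *Let $\kappa>0$, $x_0\ge0$, $0<\varepsilon<1$ and $c(t)=ce^{gt}$ with $c>0$ and $g<r+\kappa^2/2$. As $T\to\infty$,*

$$L_0(T)\sim\frac{e^{rT}\Lambda}{\Phi(q-\kappa\sqrt T)},$$

*where $\Lambda$ is given by (4.3).*

*Proof.* We first prove the upper bound. Define $k_T$ by $P(R(T)>k_T)=1-\varepsilon$. Among events of probability at least $1-\varepsilon$, the event $\{R(T)>k_T\}$ minimizes the integral of $e^{-\kappa R(T)}$. Proposition 4.1(i) therefore gives, for every $T$,

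$$L_0(T)\le\frac{ce^{gT}}{\eta\,E[e^{-\kappa R(T)}1_{\{R(T)>k_T\}}]}.\tag{4.5}$$

Put $v=v_0+mT-q\sqrt T+w$ in (4.4) and use $\Phi(-x)\sim\varphi(x)/x$. The second term there is asymptotic to $\varphi(q)\bar m/\sqrt T$. Thus, locally uniformly in $w$,

$$P\big(R(T)>v_0+mT-q\sqrt T+w\big)=1-\varepsilon+\frac{\varphi(q)(\bar m-w)}{\sqrt T}+o(T^{-1/2}).$$

It follows that $k_T=v_0+mT-q\sqrt T+\bar m+o(1)$. It also follows that $\sqrt T\,P(k_T<R(T)\le k_T+w)\to\varphi(q)w$ for each $w>0$. By Fatou's lemma,

$$E\big[e^{-\kappa(R(T)-k_T)}1_{\{R(T)>k_T\}}\big]=\int_0^\infty\kappa e^{-\kappa w}P(k_T<R(T)\le k_T+w)\,dw\ge\frac{(1-o(1))\varphi(q)}{\kappa\sqrt T}.$$

Insert these estimates into (4.5) and use

$$\Phi(q-\kappa\sqrt T)\sim\frac{\varphi(q)}{\kappa\sqrt T}\,e^{\kappa q\sqrt T-\kappa^2T/2}.$$

This gives $L_0(T)\le(1+o(1))e^{rT}\Lambda/\Phi(q-\kappa\sqrt T)$.

For the lower bound, fix $0<\Lambda'<\Lambda$ and let $L=e^{rT}\Lambda'/\Phi(q-\kappa\sqrt T)$. By Proposition 4.1(ii), there is a fixed $t>0$ such that $\Xi=e^{-rt}\hat X(t)/\Lambda'$ satisfies

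$$E[\ln\Xi]>\kappa^2t/2 .$$

Follow $\hat X$ until time $t$. Then spend $\hat X(t)$ on a digital claim $L1_{\{Z(T)-Z(t)>k\}}$, with $k$ chosen at time $t$ to match the budget. If $\hat X(t)$ already buys $L$ with certainty, hold cash instead. Keep all later contributions in cash.

The hedge of this claim is a nonnegative multiple of $\hat\pi$. It is square integrable because the claim is bounded. The account stays nonnegative. Given $\mathcal F_t$, the probability that $X(T)\ge L$ is at least

$$\Phi\Big(\Phi^{-1}\big(\min\{1,\Xi\,\Phi(q-\kappa\sqrt T)\}\big)+\kappa\sqrt{T-t}\Big).$$

The map $x\mapsto\Phi^{-1}(e^x)$ is convex, because $\Phi/\varphi$ is increasing. Its derivative at $\ln\Phi(q-\kappa\sqrt T)$ is a number $\alpha_T\sim1/(\kappa\sqrt T)$. The tangent inequality gives

$$P(X(T)\ge L)\ge E\Big[\Phi\big(q+\alpha_T\ln\Xi-\kappa(\sqrt T-\sqrt{T-t})\big)\Big].$$

Since $\Phi$ is Lipschitz and $\ln\Xi$ is integrable, dominated convergence yields

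$$\liminf_{T\to\infty}\sqrt T\,\big(P(X(T)\ge L)-1+\varepsilon\big)\ge\frac{\varphi(q)}\kappa\big(E[\ln\Xi]-\kappa^2t/2\big)>0 .$$

Thus $L$ is attainable for all large $T$. Let $\Lambda'\uparrow\Lambda$. □

For a new account we have $v_0=0$ and $\Lambda=ce^\rho/\eta$. Dividing by (4.1) gives the following.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, let $x_0=0$. As $T\to\infty$,*

$$\frac{L_0(T)}{L_\infty(T)}\sim\begin{cases}(1-\rho)e^\rho,&g<r,\\ 2e/(\kappa^2T),&g=r,\\ (\rho-1)e^\rho e^{-(g-r)T},&r<g<r+\kappa^2/2.\end{cases}$$

**Remark 4.4.** The constant $\Lambda$ is finite even when the present value $C(0)$ grows without bound. For $r\le g<r+\kappa^2/2$, the ratio $L_0(T)/L_\infty(T)$ therefore tends to zero for every fixed initial fund. In this range, no fixed fraction of the protection level (4.1) can be secured at all horizons without borrowing.

## 5 Numerical illustration

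We use the benchmark market of Dong and Zheng (2020), where $r=0.02$ and $\kappa^2\approx0.0206$.

For level contributions and $T=40$, Theorem 3.3(ii) gives the credit line that produces a prescribed exponent. The loss exponents $1.5$, $2$ and $4$ require credit lines of about $25\%$, $40\%$ and $67\%$ of the present value of the contributions. Apart from the standing assumptions, these figures do not depend on $U$, $L$, $\varepsilon$, $K$ or $\kappa$.

Table 1 evaluates the first case of Corollary 4.3. The entries are limits as $T\to\infty$, and we make no claim about their accuracy at a particular horizon.

**Table 1:** limiting fraction of the protection level attainable without borrowing, for $x_0=0$ and $r=0.02$

| | $g=0$ | $g=0.01$ | $g=0.015$ |
|---|---|---|---|
| benchmark, $\kappa\approx0.143$ | 0.927 | 0.818 | 0.641 |
| $\kappa=0.3$ | 0.615 | 0.412 | 0.246 |

The fraction falls as $\kappa$ or $g$ rises. A higher Sharpe ratio makes early exposure more valuable, and faster growth puts more of the contributions late in the career.

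## 6 Conclusions

We have measured how far the optimal value and the feasibility threshold of Dong and Zheng (2020) depend on borrowing against future contributions. For small contributions, under (2.5) and with $\varepsilon>0$, we found the rate and constant of the loss without borrowing, and its exponent for every partial credit line. For contributions growing at a rate below $r+\kappa^2/2$, we found the long-horizon feasibility threshold in closed form. These results are asymptotic, and we have not identified the optimal strategy for fixed $\delta$ and $T$. The lower-order factor in Theorem 3.3(ii) and the range $g\ge r+\kappa^2/2$ are not treated here.

## A Appendix

**Proof of Lemma 2.2.** On $(0,\infty)\times[0,\infty)$ define

$$\mathcal J_\delta(y,\lambda)=E[V_\lambda(yH(T))]+yx_\delta-\lambda(1-\varepsilon).$$

This function is convex, and it is finite and continuous by (P3). Let $G$ be the optimal payoff in Theorem 2.1. For every pair $(y,\lambda)$,

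$$u(\delta)\le E[U_\lambda(G)]-\lambda(1-\varepsilon)\le\mathcal J_\delta(y,\lambda).$$

By (2.6), equality holds at $(y_\delta,\lambda_\delta)$. Conversely, equality at $(y,\lambda)$ forces complementary slackness and $G=x_\lambda^*(yH(T))$ almost surely, since $H(T)$ has no atoms. Theorem 2.1 then shows that $(y_\delta,\lambda_\delta)$ is the only minimizer of $\mathcal J_\delta$.

Now $\mathcal J_\delta\to\mathcal J_0$ locally uniformly. On the relative boundary of any small compact convex neighbourhood of $(y_0,\lambda_0)$, the minimum of $\mathcal J_0$ exceeds $\mathcal J_0(y_0,\lambda_0)$. The same holds for $\mathcal J_\delta$ when $\delta$ is small. By convexity, its minimizer lies in that neighbourhood. □

**Proof of Lemma 2.3.** Martingale representation gives

$$E^Q[e^{-rT}\hat G\mid\mathcal F_t]=E[H(T)\hat G]+\int_0^ta\,dZ .$$

We claim that $a\ge0$. Let $G_n$ be the conditional $Q$-expectation of $\hat G$ given the increments of $Z$ over the $n$th dyadic partition of $[0,T]$. The path $B$ is its piecewise linear interpolation plus independent Brownian bridges. Raising one increment of $Z$ raises this interpolation pointwise. Hence $G_n$ is a nondecreasing function of each increment.

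Inside each partition interval, given the earlier increments, $E^Q[G_n\mid\mathcal F_t]$ is a smooth nondecreasing function of the current partial increment. Its integrand is therefore nonnegative. Since $G_n\to\hat G$ in $L^2(Q)$, the Itô isometry proves the claim.

Take $\pi=e^{rt}a\hat\pi\in K$. The Burkholder–Davis–Gundy inequality gives $E^Q[(\int_0^Ta^2dt)^2]<\infty$. The Cauchy–Schwarz inequality then gives $E\int_0^T\|\pi\|^2dt<\infty$. Finally,

$$\tilde X(t)=x_\delta+\int_0^ta\,dZ\ge E^Q[e^{-rT}\hat G\mid\mathcal F_t]\ge\delta F(t).$$

By continuity this holds for all $t$ simultaneously. This proves (2.4) and $X(T)\ge\hat G$. □
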